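# A Short Proof of the Achievability Bound for Decoder-aided Detection on the Binary-Input AWGN Channel

Claude

*Autonomous unpublished manuscript*

**Abstract**—In slotted asynchronous transmission, the receiver must find out whether a slot holds a packet and, if so, which one. Decoder-aided detection (DAD) does both by comparing the correlation of the maximum likelihood (ML) codeword with a threshold. Obermüller, Clausius, Rübenacke, and ten Brink bounded its false alarm, missed detection, and inclusive error rates on the binary-input additive white Gaussian noise (BI-AWGN) channel. We obtain all three bounds, for every binary code and every threshold, from one chain of two set inclusions. The proof needs neither likelihood ratios nor the union bound. Its decoding term can be either the synchronous ML error rate or the error rate conditioned on detection. The half-space in the middle of the chain also yields a converse on the code size and, if the two detection targets sum to at most one, their converse on the blocklength.

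## I. Introduction

Devices that send short packets at irregular times leave many slots empty. A preamble lets the receiver recognize the occupied slots, but it takes up a large share of a short block. Joint detection and decoding (JDD) avoids this cost by letting the codeword itself signal the presence of the packet.

Asynchronous communication was studied information-theoretically in [1], and error exponents for the slotted model were analyzed in [2]. Weinberger and Merhav found the optimal receiver for a given code [3]. They also considered the simpler rule that tests only the most likely codeword [3], [4], now called DAD. Lancho, Östman, and Durisi gave finite-blocklength bounds for general channels [5]. For DAD on the BI-AWGN channel, Obermüller et al. proved a closed-form achievability bound [6, Th. 2], which is the subject of this paper. More recently, [7] bounded the false alarm rate of decoders with spherical decision regions by a union bound. For $M$ real equal-energy signals in at least $M-1$ dimensions, [8] showed that the regular simplex maximizes correct identification under a false alarm constraint.

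The proof in [6] is the simplest we know of. It treats the three error rates in three separate calculations with the likelihood ratio of the ML codeword, two of which use the union bound. We replace them by the observation that, for each fixed message $m$,

$$
\{\text{DAD outputs } m\}\subseteq\{\text{codeword } m \text{ passes the threshold}\}\subseteq\{\text{DAD detects a packet}\}.
$$

The first inclusion bounds the false alarm rate, and the second bounds the missed detection rate. The difference of the outer sets is the decoding error. The original proof is already elementary, so the gain is one of economy: a single comparison does the work of three calculations.

The paper contains the following results:

- We prove the achievability bound of [6] from this chain, for every binary code and threshold (Theorem 2). The proof uses no other result of this paper.
- The middle set also gives the blocklength converse of [6], for detection targets summing to at most one, and a closed form of a code size converse from [5] (Theorem 1).
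- In [6], one symbol denotes two different decoding error rates. Theorem 2 covers both, and Section III-C relates them.

*Notation:* Vectors are bold, $Q$ is the upper tail function of the standard normal distribution $\mathcal N(0,1)$, and $\operatorname{p}$ denotes a density. We write $\Pr_m$ for probability when message $m$ is sent and $\Pr_\emptyset$ for probability in an empty slot.

## II. Preliminaries

### A. System Model and Performance Metrics

A code of size $M$ and blocklength $n$ is a list $\mathbf x_1,\dots,\mathbf x_M\in\{\pm1\}^n$. An empty slot corresponds to $\mathbf x_\emptyset=\mathbf 0$. The receiver observes $\mathbf y=\mathbf x+\mathbf z$, where $\mathbf z$ has independent $\mathcal N(0,\sigma^2)$ entries, and outputs $\hat m\in\{1,\dots,M,\emptyset\}$. Let

$$
C_m=\{\hat m=m\},\qquad D=\{\hat m\ne\emptyset\}.
$$

The false alarm, missed detection, and inclusive error rates are

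$$
P_{\rm FA}=\sum_{m=1}^M\Pr\nolimits_\emptyset(C_m),\qquad
P_{\rm MD}=1-\frac1M\sum_{m=1}^M\Pr\nolimits_m(D),\qquad
P_{\rm IE}=1-\frac1M\sum_{m=1}^M\Pr\nolimits_m(C_m). \tag{1}
$$

All codewords have the same energy, so the ML estimate $\tilde m$ is an index maximizing $\mathbf x_j^{\rm T}\mathbf y$, with ties broken by any fixed rule. There are two decoding error rates,

$$
P_{\rm S}=\frac1M\sum_{m=1}^M\Pr\nolimits_m\{\tilde m\ne m\},\qquad
P_{\rm CW}=\frac1M\sum_{m=1}^M\Pr\nolimits_m\{\hat m\ne m\mid D\}. \tag{2}
$$

The first belongs to synchronous transmission, and the second is conditioned on detection. In [6], the symbol $P_{\rm CW}$ is defined as the second, but it plays the role of the first in the code size formula derived from the theorem.

An error rate $\epsilon$ is *achievable for synchronous transmission* if some code of size $M$ and length $n$, with some decoder, has average error at most $\epsilon$ when a packet is known to be present. Such a code has $P_{\rm S}\le\epsilon$. Indeed, no decoder succeeds with average probability above $\frac1M\int\max_m\operatorname{p}(\mathbf y\mid\mathbf x_m)\,d\mathbf y$, and ML decoding attains this value.

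### B. Decoder-aided Detection

For a threshold $\gamma\in\mathbb R$, the DAD rule [4], in the correlation form of [6, Eq. (5)], is

$$
\hat m=\begin{cases}\tilde m,&\mathbf x_{\tilde m}^{\rm T}\mathbf y\ge\gamma,\\ \emptyset,&\text{otherwise.}\end{cases} \tag{3}
$$

For a fixed message $m$, consider the half-space $H_m=\{\mathbf x_m^{\rm T}\mathbf y\ge\gamma\}$. Since $\mathbf x_m^{\rm T}\mathbf x_m=n$ and $\mathbf x_m^{\rm T}\mathbf z\sim\mathcal N(0,n\sigma^2)$,

$$
\alpha\triangleq\Pr\nolimits_\emptyset(H_m)=Q\!\left(\frac{\gamma}{\sqrt{n\sigma^2}}\right),\qquad
\delta\triangleq1-\Pr\nolimits_m(H_m)=1-Q\!\left(\frac{\gamma-n}{\sqrt{n\sigma^2}}\right). \tag{4}
$$

With $a=\sqrt{n/\sigma^2}$, these are related by $1-\delta=Q(Q^{-1}(\alpha)-a)$.

## III. Bounds for Joint Detection and Decoding

We first treat arbitrary receivers and then DAD. The two subsections are independent of each other.

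### A. Converse Bounds on the Blocklength and the Code Size

**Theorem 1.** *Let $\epsilon_{\rm FA},\epsilon_{\rm MD},\epsilon_{\rm IE}\in(0,1)$, and consider any code and receiver with $P_{\rm FA}\le\epsilon_{\rm FA}$. If $P_{\rm MD}\le\epsilon_{\rm MD}$ and $\epsilon_{\rm FA}+\epsilon_{\rm MD}\le1$, then*

$$
n\ge\sigma^2\left(Q^{-1}(\epsilon_{\rm FA})-Q^{-1}(1-\epsilon_{\rm MD})\right)^2. \tag{5}
$$

*If $P_{\rm IE}\le\epsilon_{\rm IE}$, then*

$$
M\le\frac{\epsilon_{\rm FA}}{Q\left(Q^{-1}(1-\epsilon_{\rm IE})+a\right)}. \tag{6}
$$

*Proof:* We use the argument of Neyman and Pearson [9]. Put $\lambda=e^{(\gamma-n/2)/\sigma^2}$. The function $\operatorname{p}(\mathbf y\mid\mathbf x_m)-\lambda\operatorname{p}(\mathbf y\mid\mathbf x_\emptyset)$ is nonnegative exactly on $H_m$, so its integral over any set $A$ is at most its integral over $H_m$. That is,

$$
\Pr\nolimits_m(A)\le1-\delta+\lambda\left(\Pr\nolimits_\emptyset(A)-\alpha\right).
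$$

Take $A=D$, choose $\gamma$ so that $\alpha=\epsilon_{\rm FA}$, and average over $m$. This gives $1-P_{\rm MD}\le Q(Q^{-1}(\epsilon_{\rm FA})-a)$. Hence $a\ge Q^{-1}(\epsilon_{\rm FA})-Q^{-1}(1-\epsilon_{\rm MD})\ge0$, and squaring yields (5).

Now take $A=C_m$, choose $\gamma$ so that $\alpha=\epsilon_{\rm FA}/M$, and average over $m$. This gives

$$
1-P_{\rm IE}\le Q\left(Q^{-1}(\epsilon_{\rm FA}/M)-a\right), \tag{7}
$$

which rearranges to (6). $\square$

Inequality (5) is [6, Th. 1]. The condition $\epsilon_{\rm FA}+\epsilon_{\rm MD}\le1$ is not stated there, but it cannot be dropped. For $n=M=\sigma=1$ and $x_1=1$, the test $y\ge0$ meets the targets $\epsilon_{\rm FA}=\epsilon_{\rm MD}=0.99$, whereas (5) would require $n>21$. Inequality (6) also follows from [5, Th. 2] by taking the noise distribution as the auxiliary distribution.

### B. Achievability Bound for Decoder-aided Detection

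The following statement contains [6, Th. 2].

**Theorem 2.** *For every code in $\{\pm1\}^n$ of size $M$, every $\sigma^2>0$, and every $\gamma\in\mathbb R$, the receiver (3) satisfies*

$$
\begin{aligned}
P_{\rm FA}&\le M\cdot Q\!\left(\frac{\gamma}{\sqrt{n\sigma^2}}\right),\\
P_{\rm MD}&\le1-Q\!\left(\frac{\gamma-n}{\sqrt{n\sigma^2}}\right),\\
P_{\rm IE}&\le P_{\rm MD}+\min\{P_{\rm CW},P_{\rm S}\}.
\end{aligned}
$$

*In particular, for every $\epsilon$ achievable for synchronous transmission, there is a code of size $M$ that satisfies the first two bounds and $P_{\rm IE}\le P_{\rm MD}+\epsilon$.*

*Proof:* The output can be $m$ only if $\mathbf x_m^{\rm T}\mathbf y$ reaches $\gamma$, and if it does, so does the largest correlation. Thus

$$
C_m\subseteq H_m\subseteq D. \tag{8}
$$

By (4), $\Pr_\emptyset(C_m)\le\alpha$ and $\Pr_m(D)\ge1-\delta$. Inserted into (1), these are the first two bounds.

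By (1) and (8), $P_{\rm IE}-P_{\rm MD}$ is the average of $\Pr_m(D\setminus C_m)$. This probability is at most $\Pr_m\{\hat m\ne m\mid D\}$. It is also at most $\Pr_m\{\tilde m\ne m\}$, because $\hat m=\tilde m$ on $D$. This is the third bound. For the last claim, take a code with $P_{\rm S}\le\epsilon$. $\square$

The second inclusion in (8) is the step that [6] uses for $P_{\rm MD}$. The first inclusion replaces its union bound for $P_{\rm FA}$, which is already a sum over disjoint regions. Placing disjoint decoding regions inside single-codeword threshold sets is an old device, going back to Feinstein [10]. The correlation of the ML codeword, which is a maximum of Gaussian variables, never has to be evaluated.

To meet given targets, choose $\gamma$ so that $\alpha=\epsilon_{\rm FA}/M$. It then suffices that $\delta\le\epsilon_{\rm MD}$ and that $\epsilon_{\rm IE}-\delta$ be achievable for synchronous transmission, for instance by a bound from [11]. The first condition reads

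$$
M\le\frac{\epsilon_{\rm FA}}{Q\left(Q^{-1}(1-\epsilon_{\rm MD})+a\right)}, \tag{9}
$$

so we recover the code size formula of [6]. It differs from the converse (6) only in having $\epsilon_{\rm MD}$ in place of $\epsilon_{\rm IE}$.

With this $\gamma$, let $\epsilon^*$ be the least synchronous error rate for the given $n$, $M$, and $\sigma^2$. Every code and receiver with $P_{\rm FA}\le\epsilon_{\rm FA}$ has $P_{\rm IE}\ge\delta$ by (7). It also has $P_{\rm IE}\ge\epsilon^*$, since replacing the output $\emptyset$ by a fixed message gives a synchronous decoder. Theorem 2 attains $\delta+\epsilon^*$, and is therefore within a factor of two of the least inclusive error rate under the false alarm constraint.

### C. The Error Rate Conditioned on Detection

Neither Theorem 2 nor its application requires a bound on the conditional rate $P_{\rm CW}$, and none is derived in [6]. For completeness, we show that it too obeys a standard synchronous achievability bound, at every threshold. Let $d_{mj}$ be the Hamming distance between $\mathbf x_m$ and $\mathbf x_j$.

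**Proposition 3.** *For every code and every $\gamma\in\mathbb R$, the receiver (3) satisfies $P_{\rm CW}\le P_{\rm S}/(1-\delta)$ and*

$$
P_{\rm CW}\le\frac1M\sum_{m=1}^M\sum_{j\ne m}Q\!\left(\frac{\sqrt{d_{mj}}}{\sigma}\right). \tag{10}
$$

*The right side of (10) is the classical union bound on $P_{\rm S}$.*

*Proof:* The first claim follows from $\Pr_m(D)\ge1-\delta$ and $D\setminus C_m\subseteq\{\tilde m\ne m\}$.

For (10), let $m$ be sent and fix $j$ with $d=d_{mj}>0$. The variables

$$
U=\tfrac12(\mathbf x_m+\mathbf x_j)^{\rm T}\mathbf y,\qquad V=\tfrac12(\mathbf x_m-\mathbf x_j)^{\rm T}\mathbf y
$$

depend on disjoint positions, so they are independent, and $V\sim\mathcal N(d,d\sigma^2)$. Put $B=H_m\cup H_j=\{U+|V|\ge\gamma\}$. Then $B\subseteq D$ and $C_j\subseteq B\cap\{V\le0\}$.

Given $|V|=v$, the events $\{V\le0\}$ and $B$ are independent. The first has probability $f(v)=(1+e^{2v/\sigma^2})^{-1}$, which decreases in $v$. The second has probability $g(v)=\Pr_m\{U\ge\gamma-v\}$, which is nondecreasing. Chebyshev's association inequality, obtained by averaging $(f(v)-f(v'))(g(v)-g(v'))\le0$ over two independent copies of $|V|$, gives

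$$
\Pr\nolimits_m(C_j)\le\mathbb E[f(|V|)g(|V|)]\le\Pr\nolimits_m\{V\le0\}\Pr\nolimits_m(B)\le Q(\sqrt d/\sigma)\Pr\nolimits_m(D).
$$

If instead $d_{mj}=0$, then $\Pr_m=\Pr_j$, so $\Pr_m(C_j\mid D)+\Pr_j(C_m\mid D)\le1=2Q(0)$. Summing over all pairs proves (10). $\square$

The two rates in (2) have to be kept apart, because $P_{\rm CW}\le P_{\rm S}$ fails for some codes.

*Example:* Let $n=k^2$, $\sigma=4k$, and $\gamma=\tau k\sigma$. Then $a=1/4$, and $b\triangleq\sqrt{2/\pi}>2a$. The code consists of $-\mathbf 1$ and the cluster of all $2^k$ words whose first $n-k$ entries are $+1$. Put

$$
S=\frac1{k\sigma}\sum_{i\le n-k}y_i,\qquad L=\frac1{k\sigma}\sum_{i>n-k}|y_i|,\qquad T=\frac1{k\sigma}\sum_{i>n-k}y_i.
$$

In units of $k\sigma$, the best correlation in the cluster is $S+L$, and that of $-\mathbf 1$ is $-S-T$. Let $k\to\infty$. Under a cluster word, under $-\mathbf 1$, and in an empty slot, $S$ converges in law to a unit-variance Gaussian with mean $a$, $-a$, and $0$, respectively. In each case, $L\to b$ and $T\to0$ in probability.

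For a cluster word $m$, let $E$ be the event that the last $k$ signs of $\mathbf y$ agree with it. Up to a null set, $C_m\subseteq E\cap\{S+L\ge\tau\}$, and $\{S+L\ge\tau\}\subseteq D$. Conditioning on $E$ leaves the limit law of $S+L$ unchanged, and $2^k\Pr_m(E)=(2-2Q(1/\sigma))^k\to e^{ab}$. These statements hold uniformly over the cluster by symmetry. Adding the term for $-\mathbf 1$, we get

$$
\limsup_{k\to\infty}M(1-P_{\rm CW})\le e^{ab}+\frac{Q(\tau-a)}{Q(\tau+a-b)}.
$$

The fraction tends to zero as $\tau\to\infty$, because $b>2a$. On the other hand,

$$
M(1-P_{\rm S})=\int\max_m\operatorname{p}(\mathbf y\mid\mathbf x_m)\,d\mathbf y=e^{-a^2/2}\,\mathbb E_\emptyset\, e^{a\max\{S+L,\,-S-T\}}.
$$

By Fatou's lemma, its limit inferior is at least $e^{-a^2/2}\,\mathbb E\,e^{a\max\{Z+b,-Z\}}>e^{ab}$, where $Z\sim\mathcal N(0,1)$. Hence $P_{\rm CW}>P_{\rm S}$ for a sufficiently large fixed $\tau$ and all large $k$.

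## IV. Numerical Results

We evaluate the closed forms at the operating point of [6], namely $1/(2\sigma^2)=-3$ dB, $\epsilon_{\rm FA}=\epsilon_{\rm MD}=10^{-4}$, and $\epsilon_{\rm IE}=10^{-3}$. The converse (5) requires $n\ge56$. At $n=84$, condition (9) admits about $4.1\cdot10^3$ codewords, in agreement with the $(84,12)$ code simulated in [6]. By (6), no receiver supports more than about $1.7\cdot10^5$ codewords at this length.

## V. Conclusion and Outlook

On the BI-AWGN channel, the achievability bound for DAD follows from a half-space lying between the region where one message is decoded and the region where a packet is detected. The same half-space gives the converse bounds of Theorem 1.

We do not know whether, at every threshold, some code has a conditional rate $P_{\rm CW}$ no larger than the optimal synchronous rate $\epsilon^*$. This is not needed for the achievability bound, and the example shows that a proof would have to use the choice of the code.
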